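# Differentially Private Distributed Multiplication: With Six Data Owners, 2t Nodes Can Be Exponentially More Powerful than t+1

Claude

*Autonomous unpublished manuscript*

***Abstract*—With $2t+1$ computation nodes, any function can be computed privately against $t$ colluding nodes. For differentially private multiplication of two inputs with additive noise and a linear decoder, every number of nodes from $t+1$ to $2t$ is known to give the same accuracy. We show that this plateau fails for general protocols with more inputs. We consider records that are split among several data owners, and an unbounded semi-honest adversary that controls $t$ nodes, the decoder and all owners but one. We construct a statistic of six $2\ell$-bit inputs whose mean $2t$ nodes estimate to constant accuracy from a constant number of records, in one round and under $\epsilon$-differential privacy for any fixed $\epsilon>0$. With $N\le 6t/5$ nodes, such as $t+1$ nodes for $t\ge5$, every interactive protocol needs $2^{\Omega(\ell)}$ records. Two general theorems for a fixed number of owners explain the gap. First, $2t$ classical nodes estimate every correlation that entangled owners could produce, from a number of records independent of the input size. Second, under pure privacy, any such size-independent guarantee with $N\le3t/2$ nodes can also be achieved with no trusted party, up to a constant factor in the error. For discrete protocols that output exact additive shares of a partial function, the threshold is exactly $N=2t$.**

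***Index Terms*—Differential privacy, secure multiparty computation, coded computing, dishonest majority, privacy-utility trade-off, XOR games.**

## I. Introduction

The number of non-colluding machines is a central cost of information-theoretically private computation. In the BGW protocol [1], an input $u$ is encoded by Shamir's method [2] as

$$p(z)=u+r_1z+\dots+r_tz^t,$$

and each of $N$ nodes receives one evaluation. A sum of such polynomials can be interpolated from $t+1$ evaluations. A product needs $2t+1$, and with that many nodes every function can be computed.

Devulapalli, Cadambe, Calmon and Jeong [3] asked what fewer than $2t+1$ nodes can do if perfect privacy is relaxed to differential privacy (DP) and exact recovery to approximation. They studied two nodes and $t=1$. For the product of two scalars with additive noise and a linear decoder, the full trade-off was found in [4]. It is the same for all $t+1\le N\le 2t$. This agrees with the zero-one law of Chor and Kushilevitz [5]: a total Boolean function that can be computed privately against half of the parties can be computed privately against any number of them.

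The optimal codes of [3], [4] also have a simple interpretation. All nodes receive nearly the same noisy inputs, and the decoder recovers a correction that is linear in what is still secret. It is tempting to conclude that, below $2t+1$, the number of nodes hardly matters and nothing goes beyond local noise and noisy sums. We show that both conclusions are false.

Our starting point is the code of [3] with two evaluations. They do not suffice to cancel all the noise in $(A+zR)(B+zS)$, and that code leaves a product of two noise terms. We make the opposite choice: we cancel the product and leave the terms that are linear in the noise. The data owners can remove these terms if each knows a block of the gradient of the function. In odd characteristic this gains nothing, because Euler's identity then writes a quadratic form as a sum of terms known to single owners. In characteristic two the identity does not determine the form, and the gain can be exponential.

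### Summary of Contributions

A database has $n$ records, each split among $k$ owners. The goal is to estimate the mean of a statistic $f$ over the records. Privacy must hold against $t$ semi-honest nodes that collude with the decoder and with all the other owners.

1. **An exponential separation (Theorem 4.1).** There is a statistic of six $2\ell$-bit inputs that $2t$ nodes estimate with mean square error $O(1/(n\epsilon^4))$ for $\epsilon\le1$. At constant $\epsilon$ and under pure DP, nontrivial accuracy needs $\Omega(\sqrt\ell)$ records if $N\le3t/2$, and $2^{\Omega(\ell)}$ records if $N\le6t/5$. The exponential bound also holds for adaptively chosen secure sums with Gaussian noise.

2. **A general code for $2t$ nodes (Theorem 4.3).** Suppose that $f=\langle\Phi,(\mathbf A_1\otimes\dots\otimes\mathbf A_k)\Psi\rangle$, where $\Phi,\Psi$ are public unit vectors and owner $i$ holds a matrix $\mathbf A_i$ of norm at most one. Then $2t$ nodes estimate the mean of $f$ with an error that does not depend on the dimension. These statistics include all correlations of $k$ entangled parties.

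3. **Limits of fewer nodes (Theorems 4.6 and 4.7).** For fixed $k$ and pure DP, $N\le3t/2$ nodes give no dimension-free guarantee that a local protocol cannot also give, up to a constant factor in the error. For discrete protocols with exact additive output shares, $2t-1$ nodes compute only sums of single-owner functions, even under a promise on the inputs. With $2t$ nodes one can compute more.

Our converses allow arbitrary encoders, node computations and interaction. We leave the range $3t/2<N<2t$ open for approximate computation.

### A. Related Work

**Coded Computing.** The trade-off of [3], [4] was extended to more multiplicands in [6], again for additive noise and linear decoders. Barkol, Ishai and Weinreb [7] showed that additive shares of an unrestricted product cannot be computed from perfectly private shares on $2t$ nodes without interaction. Derivatives have been used to save evaluation points in private information retrieval [8]. For perfect privacy and non-Boolean functions, a hierarchy of thresholds is known [9], but it gives no bounds on DP estimation.

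**Differential Privacy and Secure MPC.** Our trust model is the information-theoretic form of the multi-server model [10], [11]. The limits of two-party DP and their relation to communication complexity are due to McGregor et al. [12]. Kairouz, Oh and Viswanath [13] treat parties that hold one bit each. Separations from a trusted curator are known for robust shuffling [14] and for non-interactive multi-server protocols [15].

With many owners and approximate DP, secure aggregation can already be far stronger than local protocols [16]. Our separation has six owners, uses a pure DP protocol, and also holds against Gaussian secure sums. Collusion with owners is essential: without it, secure sums can implement every function with statistical security [17].

**Nonlocal Games.** For two parties, entangled and classical correlations differ by at most a constant factor [18]. This is why the effect cannot be seen with the two inputs of [3]. For three parties the ratio is unbounded [19], [20], but those examples do not give a constant entangled bias, which a constant number of records requires. The ratio is bounded for several families of states [21] and for three-player games with perfect entangled strategies [22]. A six-player game that needs more than the usual GHZ strategies appears in [23].

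Bannink et al. [24] asked whether, for some fixed number of players, there are XOR games with entangled bias one and classical bias tending to zero. Our main lemma gives such games for six players (Corollary B.2). We know of no earlier solution.

## II. Background on Differential Privacy

A randomized map $M$ is $(\epsilon,\delta)$-DP if

$$\Pr(M(x)\in\mathcal E)\le e^\epsilon\Pr(M(x')\in\mathcal E)+\delta$$

for all neighboring $x,x'$ and all events $\mathcal E$ [25]. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.

Throughout, $\epsilon>0$ and $\tau=\tanh(\epsilon/2)$, so that $(1+\tau)/(1-\tau)=e^\epsilon$. A random sign whose mean always lies in $[-\tau,\tau]$ is therefore $\epsilon$-DP.

## III. System Model and Problem Statement

### A. Notations

Let $[k]=\{1,\dots,k\}$, and let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be a product of finite sets. A *product function* has the form $\prod_ih_i(x_i)$ with $h_i:\mathcal X_i\to[-1,1]$. We use two norms on functions $f:\mathcal X\to\mathbb R$.

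The *local norm* $\|f\|_{\sf loc}$ is the least $\Lambda$ such that $f$ is $\Lambda$ times a convex combination of product functions.

The *entangled norm* $\|f\|_{\sf ent}$ is the infimum of $\|\Phi\|_2\|\Psi\|_2$ over all representations

$$f(x)=\big\langle\Phi,\big(\mathbf A_1(x_1)\otimes\dots\otimes\mathbf A_k(x_k)\big)\Psi\big\rangle, \tag{3.1}$$

where the $\mathbf A_i(x_i)$ are real square matrices of any size and of operator norm at most one. Taking direct sums gives the triangle inequality, and hence $\|f\|_{\sf ent}\le\|f\|_{\sf loc}$. The expected product of $\pm1$ measurements made by $k$ parties on a finite-dimensional quantum state has entangled norm at most one, since real matrices suffice [26].

### B. System Model

The parties are $k$ owners, $N$ nodes and a decoder. The database is $(x^{(1)},\dots,x^{(n)})\in\mathcal X^n$, and owner $i$ holds the $i$th part of every record. The parties have independent private randomness. They exchange messages over private channels for finitely many rounds, and then the decoder outputs a real number $Y$. The *view* $V_W$ of a set $W$ of parties consists of their inputs, randomness and messages.

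A protocol has *one round* if each owner sends one message to each node, and each node then sends one message to the decoder.

**Privacy of a protocol**

**Definition 3.1.** Let $0\le t\le N$. A protocol is *$t$-node $(\epsilon,\delta)$-DP* if the following holds for each owner $i$ and each set $W$ of parties that excludes $i$ and contains at most $t$ nodes. The view $V_W$ is $(\epsilon,\delta)$-DP with respect to any change in owner $i$'s part of one record.

A *local protocol* has no nodes, and all its messages are public. It falls under the case $N=t=0$.

**Accuracy of a protocol**

**Definition 3.2.** For $f:\mathcal X\to[-1,1]$, let

$$\mathsf{MSE}^*(f,n,N,t,\epsilon,\delta)=\inf\ \max_{x^{(1)},\dots,x^{(n)}}\mathbb E\Big[\Big(Y-\frac1n\sum_{m=1}^nf(x^{(m)})\Big)^2\Big],$$

where the infimum is over all $t$-node $(\epsilon,\delta)$-DP protocols with $N$ nodes.

The output $Y=0$ has error at most $1$. If $N\ge2t+1$, the BGW protocol with discrete Laplace noise has error $O(1/(n\epsilon)^2)$ for every $f$.

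For a protocol with one record and $|Y|\le1$, we call $\psi(x)=\mathbb E[Y\mid x]$ its *response*.

## IV. Summary of Results

Our statistic comes from a quadratic form. Let $\boldsymbol\Gamma$ be a symmetric matrix over $\mathbb F_2$ with $\ell\times\ell$ blocks $\boldsymbol\Gamma_{ij}$, $i,j\in[k]$, and zero diagonal blocks. Owner $i$ holds $x_i=(\mathbf u_i,\mathbf v_i)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$. Define

$$Q(\mathbf u)=\sum_{i<j}\mathbf u_i^T\boldsymbol\Gamma_{ij}\mathbf u_j,\qquad f_{\boldsymbol\Gamma}(x)=\begin{cases}(-1)^{Q(\mathbf u)}&\text{if }\mathbf v=\boldsymbol\Gamma\mathbf u,\\0&\text{otherwise.}\end{cases} \tag{4.1}$$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for $k=6$ and every sufficiently large $\ell$, some $f=f_{\boldsymbol\Gamma}$ satisfies the following for all $n$, $\epsilon$ and $\delta$.*

*(a) If $N=2t\ge2$, a one-round protocol gives*
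$$\mathsf{MSE}^*(f,n,N,t,\epsilon,0)\le \frac1{n\tau^4}.$$

*(b) If $N\le3t/2$, then*
$$\mathsf{MSE}^*(f,n,N,t,\epsilon,0)\ge1-Cne^{6\epsilon}/\sqrt\ell.$$

*(c) If $N\le6t/5$, and in particular for local protocols,*
$$\mathsf{MSE}^*(f,n,N,t,\epsilon,\delta)\ge1-6n\big(e^{6\epsilon}2^{-c\ell}+3\delta\big).$$

*Remark 1 (Gaussian secure sums).* Suppose that a trusted device repeatedly publishes $\sum_{i=1}^6\phi_i+\mathcal N(0,\mathbf I)$, where $\phi_i$ is any function of owner $i$'s data and of the earlier outputs. Suppose that each owner's squared $\ell_2$ sensitivities have fixed per-round bounds that add up to at most $\mu^2$.

The owners can simulate the device by each publishing $\phi_i+\mathcal N(0,\mathbf I/6)$. This local protocol is $(3\mu^2+\mu\sqrt{12\ln(1/\delta)},\delta)$-DP for every $\delta>0$ [27]. Part (c) with $\delta=2^{-\ell}$ shows that, for constant $\mu$, mean square error $1/2$ needs $2^{\Omega(\ell)}$ records.

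The following subsections state the general results behind Theorem 4.1. All proofs are in the appendices.

### A. Achievability

The first code is Shamir sharing at $2t$ points.

**Theorem 4.2.** *Let $N=2t\ge2$. For every $k$ and $\boldsymbol\Gamma$, a one-round $t$-node $\epsilon$-DP protocol estimates the mean of $f_{\boldsymbol\Gamma}$ without bias and with variance at most $1/(n\tau^4)$. Before they send anything, the nodes hold bits whose XOR is $Q(\mathbf u)$ for each record with $\mathbf v=\boldsymbol\Gamma\mathbf u$.*

The second code uses real Gaussian shares and applies to every statistic.

**Theorem 4.3.** *For every $t\ge1$ and $f:\mathcal X\to[-1,1]$,*

$$\mathsf{MSE}^*(f,n,2t,t,\epsilon,0)\le\frac{110\,(2+\ln n)^{2k}}{n\tau^4}\,\|f\|_{\sf ent}^2 .$$

*For $t=1$ the protocol has one round.*

The entangled norm is also necessary for two nodes that give short answers in one round.

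**Proposition 4.4.** *Let $N=2$, $t=1$ and $n=1$. If each node in a one-round $\epsilon$-DP protocol sends $b$ bits, then its response satisfies $\|\psi\|_{\sf ent}\le2^be^{k\epsilon}$.*

### B. Converse

If the nodes contain $k$ disjoint sets of size $N-t$, each owner can be grouped with its own honest set. A standard partition argument then gives the following bound.

**Proposition 4.5.** *If $k(N-t)\le N$, the response of a $t$-node $(\epsilon,\delta)$-DP protocol is within $k\delta$, uniformly on $\mathcal X$, of a function of local norm at most $e^{k\epsilon}$.*

Our main converse needs only three disjoint sets, however many owners there are.

**Theorem 4.6.** *Let $N\le3t/2$, and let $\psi$ be the response of a $t$-node $\epsilon$-DP protocol. For every integer $R\ge1$ there is a function $\tilde\psi$ with*

$$\max_x|\psi(x)-\tilde\psi(x)|\le\frac{(k-1)e^{k\epsilon}}{\sqrt{2R}},\qquad\|\tilde\psi\|_{\sf loc}\le2^{(k-1)R}e^{k\epsilon}.$$

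This yields a zero-one law for DP estimation.

**Corollary 4.6.1.** *For all $k,n,\epsilon$ and $\alpha>0$ there is an $n'$, independent of $\mathcal X$, $f$, $N$ and $t$, with the following property. If $\mathsf{MSE}^*(f,n,N,t,\epsilon,0)<\alpha^2$ for some $N\le3t/2$, then an $\epsilon$-DP local protocol has mean square error at most $5\alpha^2$ on $n'$ records.*

By Theorem 4.1, the same statement is false for $N=2t$.

### C. Tight Threshold for Exact Additive Shares

Suppose now that there is one record, promised to lie in $\mathcal D\subseteq\mathcal X$. Let $F:\mathcal D\to\mathbb G$, where $\mathbb G$ is an abelian group. A protocol *shares $F$ exactly* if the nodes end with elements of $\mathbb G$ that add up to $F(x)$, with probability one, for every $x\in\mathcal D$. This models a linear decoder that does not collude with the nodes, as in [3]. Privacy is still required for all inputs in $\mathcal X$.

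**Theorem 4.7.** *Consider $t$-node $\epsilon$-DP protocols with discrete randomness and any finite $\epsilon$.*

*(a) If $t<N<2t$, then $F$ can be shared exactly if and only if $F(x)=\sum_iF_i(x_i)$ on $\mathcal D$ for some functions $F_i:\mathcal X_i\to\mathbb G$.*

*(b) If $N=2t\ge2$, then some partial function of six inputs with values in $\mathbb F_2$ can be shared exactly and is not of this form.*

## V. Discussion and Future Work

Between addition at $t+1$ nodes and general computation at $2t+1$ nodes there is an intermediate level of power. It contains all entangled correlations, although the parties and channels are classical.

Several questions remain. First, Theorem 4.7 suggests that Corollary 4.6.1 holds for all $N<2t$, but our proof needs three disjoint honest sets. Second, we do not know whether the bound in Theorem 4.1(b) can be made exponential. Third, Proposition 4.4 leaves open whether interaction or long answers take $2t$ nodes beyond entangled correlations. Finally, our statistic was designed for the separation, and one of its blocks is chosen at random. It would be useful to find statistics from applications whose entangled norm is much smaller than their local norm.

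## References

[1] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.

[2] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[3] A. Devulapalli, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Differentially private distributed matrix multiplication: Fundamental limits on the accuracy-privacy trade-off," manuscript; conference version in *ISIT*, 2022.

[4] V. R. Cadambe, A. Devulapalli, H. Jeong, and F. P. Calmon, "Differentially private secure multiplication: Hiding information in the rubble of noise," arXiv:2309.16105.

[5] B. Chor and E. Kushilevitz, "A zero-one law for Boolean privacy," *SIAM J. Discrete Math.*, 1991.

[6] H. Hu and V. R. Cadambe, "Differentially private secure multiplication: Beyond two multiplicands," arXiv:2603.08944.

[7] O. Barkol, Y. Ishai, and E. Weinreb, "On $d$-multiplicative secret sharing," *J. Cryptology*, 2010.

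[8] D. Woodruff and S. Yekhanin, "A geometric approach to information-theoretic private information retrieval," *SIAM J. Comput.*, 2007.

[9] B. Chor, M. Geréb-Graus, and E. Kushilevitz, "On the structure of the privacy hierarchy," *J. Cryptology*, 1994.

[10] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," *CRYPTO*, 2008.

[11] T. Steinke, "Multi-central differential privacy," arXiv:2009.05401.

[12] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[13] P. Kairouz, S. Oh, and P. Viswanath, "Differentially private multi-party computation: Optimality of non-interactive randomized response," arXiv:1407.1546.

[14] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," arXiv:2009.08000.

[15] A. Cheu and C. Yan, "Necessary conditions in multi-server differential privacy," *ITCS*, 2023.

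[16] V. Balcer and A. Cheu, "Separating local and shuffled differential privacy via histograms," *ITC*, 2020.

[17] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, 2025.

[18] B. S. Tsirelson, "Quantum analogues of the Bell inequalities. The case of two spatially separated domains," *J. Soviet Math.*, 1987.

[19] D. Pérez-García, M. M. Wolf, C. Palazuelos, I. Villanueva, and M. Junge, "Unbounded violation of tripartite Bell inequalities," *Commun. Math. Phys.*, 2008.

[20] J. Briët and T. Vidick, "Explicit lower and upper bounds on the entangled value of multiplayer XOR games," *Commun. Math. Phys.*, 2013.

[21] J. Briët, H. Buhrman, T. Lee, and T. Vidick, "Multipartite entanglement in XOR games," *Quantum Inf. Comput.*, 2013.

[22] A. Bene Watts and J. W. Helton, "3XOR games with perfect commuting operator strategies have perfect tensor product strategies and can be decided in polynomial time," *Commun. Math. Phys.*, 2023.

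[23] A. Bene Watts, A. W. Harrow, G. Kanwar, and A. Natarajan, "Algorithms, bounds, and strategies for entangled XOR games," *ITCS*, 2019.

[24] T. Bannink, J. Briët, H. Buhrman, F. Labib, and T. Lee, "Bounding quantum-classical separations for classes of nonlocal games," *STACS*, 2019.

[25] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[26] M. McKague, M. Mosca, and N. Gisin, "Simulating quantum systems using real Hilbert spaces," *Phys. Rev. Lett.*, 2009.

[27] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[28] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[29] W. T. Gowers, "A new proof of Szemerédi's theorem," *Geom. Funct. Anal.*, 2001.

[30] F. Manners, "True complexity and iterated Cauchy–Schwarz," arXiv preprint, 2021.

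[31] M. Hein, J. Eisert, and H. J. Briegel, "Multiparty entanglement in graph states," *Phys. Rev. A*, 2004.

## Appendix A: Proofs

### A. Achievability

Both codes process the records independently and average the estimates. It is therefore enough to check privacy for one record.

*Proof of Theorem 4.2.* **Weights.** Let $\mathbb K$ be a finite field of characteristic two with more than $2t+1$ elements. Choose distinct nonzero $\theta_1,\dots,\theta_{2t}\in\mathbb K$ with $\sum_j1/\theta_j\ne0$.

A polynomial of degree at most $2t$ that vanishes at these points is a scalar multiple of $\prod_j(z-\theta_j)$, whose linear coefficient is nonzero. Evaluation at the points is therefore a bijection from the span of $1,z^2,\dots,z^{2t}$ to $\mathbb K^{2t}$. So there are weights $w_j$ with

$$\sum_jw_j=1,\qquad\sum_jw_j\theta_j^d=0\quad(2\le d\le2t).$$

The number $\rho=\sum_jw_j\theta_j$ is nonzero. Otherwise the Vandermonde system for the exponents $1,\dots,2t$ would force $w=0$.

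**Encoding.** Owner $i$ draws uniform $\mathbf r_{i,1},\dots,\mathbf r_{i,t}\in\mathbb K^\ell$ and sets $\mathbf p_i(z)=\mathbf u_i+\sum_d\mathbf r_{i,d}z^d$. It also draws $c_{i,1},\dots,c_{i,2t}\in\mathbb K$ uniformly subject to $\sum_jc_{i,j}=\rho\,\mathbf v_i^T\mathbf r_{i,1}$. Node $j$ receives $\mathbf p_i(\theta_j)$ and $c_{i,j}$ from each owner, and computes

$$y_j=w_jQ(\mathbf p(\theta_j))+\sum_ic_{i,j}.$$

Here $Q$ is evaluated over $\mathbb K$ by formula (4.1). Let $\mathbf r=(\mathbf r_{i,1})_{i\in[k]}$. The polynomial $Q(\mathbf p(z))$ has degree at most $2t$, constant term $Q(\mathbf u)$ and linear coefficient $(\boldsymbol\Gamma\mathbf u)^T\mathbf r$. Hence

$$\sum_jy_j=Q(\mathbf u)+\rho\,(\boldsymbol\Gamma\mathbf u+\mathbf v)^T\mathbf r. \tag{A.1}$$

Fix an $\mathbb F_2$-linear map $\lambda:\mathbb K\to\mathbb F_2$ with $\lambda(1)=1$, and put $o_j=\lambda(y_j)$. By (A.1), the XOR of these bits is $Q(\mathbf u)$ if $\mathbf v=\boldsymbol\Gamma\mathbf u$, and is uniform otherwise.

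**Decoding.** Each node flips its bit with probability $(1-\tau^{1/t})/2$ and sends the result $o_j'$. The estimate $\tau^{-2}(-1)^{\sum_jo_j'}$ has mean $f_{\boldsymbol\Gamma}(x)$ and second moment $\tau^{-4}$.

**Privacy.** Fix owner $i$ and the coalition of $t$ nodes, the decoder and all other owners. The shares that it receives from owner $i$ are uniform, whatever $x_i$ is. Condition on these shares, on the coalition's own inputs and randomness, and on $\mathbf p_i$.

The remaining $t$ values $c_{i,j}$ are uniform subject to their sum. So the $t$ honest bits are uniform subject to their XOR. After the flips, each possible string has probability $(1\pm\tau)2^{-t}$. Averaging over $\mathbf p_i$ keeps the probability between these two values, whose ratio is $e^\epsilon$. $\square$

*Proof of Theorem 4.3.* Let $\Lambda>\|f\|_{\sf ent}$, and represent $f/\Lambda$ as in (3.1) with unit vectors $\Phi,\Psi$. First let $t=1$.

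**Encoding.** Owner $i$ puts $\mathbf A_i=\mathbf A_i(x_i)$ and draws independent standard Gaussian vectors $\mathbf r_i,\mathbf s_i$. It sends $\mathbf r_i$ to node 1, and sends

$$\mathbf r_i'=\mathbf A_i\mathbf r_i+(\mathbf I-\mathbf A_i\mathbf A_i^T)^{1/2}\mathbf s_i$$

to node 2. Each share is standard Gaussian, whatever $x_i$ is, and $\mathbb E[\mathbf r_i'\mathbf r_i^T]=\mathbf A_i$. The nodes compute

$$Z=\langle\Psi,\mathbf r_1\otimes\dots\otimes\mathbf r_k\rangle,\qquad Z'=\langle\Phi,\mathbf r_1'\otimes\dots\otimes\mathbf r_k'\rangle .$$

Since the owners are independent, $\mathbb E[ZZ']=f(x)/\Lambda$ and $\|Z\|_2=\|Z'\|_2=1$.

**Clipping.** For $p\ge2$ we have $\|Z\|_p\le p^{k/2}\|\Psi\|_2$. To see this, write $Z=\sum_a(\mathbf r_k)_aZ_a$, and condition on the $Z_a$. The Gaussian moment bound and Minkowski's inequality give

$$\|Z\|_p^2\le p\Big\|\sum_aZ_a^2\Big\|_{p/2}\le p\sum_a\|Z_a\|_p^2,$$

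and the claim follows by induction on $k$.

Take $p=2+\ln n$ and $B=ep^{k/2}$. Let $\bar Z,\bar Z'$ be $Z,Z'$ clipped to $[-B,B]$. Then

$$\|Z-\bar Z\|_2^2\le B^{2-p}\,\mathbb E|Z|^p\le B^2e^{-p}\le B^2/n,$$

and likewise for $Z'$. Thus $|\mathbb E[\bar Z\bar Z']-f(x)/\Lambda|\le2B/\sqrt n$.

**Decoding and privacy.** The nodes send conditionally independent signs $\sigma,\sigma'$ with means $\tau\bar Z/B$ and $\tau\bar Z'/B$. The estimate is $\Lambda B^2\tau^{-2}\sigma\sigma'$. Its average over $n$ records has mean square error at most

$$\frac{\Lambda^2(4B^2+B^4\tau^{-4})}{n}\le\frac{2e^4\Lambda^2p^{2k}}{n\tau^4},$$

and $2e^4<110$. A corrupt node's share has a law that does not depend on $x_i$. The other node's sign has conditional mean in $[-\tau,\tau]$. So the protocol is $\epsilon$-DP.

**General $t$.** Round the shares to a finite grid, and round the probabilities of the signs to dyadic numbers in the permitted range. This preserves privacy and changes the error by an arbitrarily small amount. Node 1 plays the first role. The other $2t-1$ nodes jointly play the second role, using the BGW protocol with threshold $t-1$.

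A coalition that contains node 1 contains at most $t-1$ of the others. By the perfect privacy of BGW, it learns only the output of the second role. A coalition without node 1 learns only the output of the first role. In both cases the preceding privacy argument applies. $\square$

*Proof of Proposition 4.4.* Let $(S_i,S_i')$ be owner $i$'s two messages, and let $\mu_i,\mu_i'$ be their laws when $x_i$ is uniform. Define $K_{i,x_i}:L^2(\mu_i)\to L^2(\mu_i')$ by

$$\langle z,K_{i,x_i}w\rangle=\mathbb E[w(S_i)z(S_i')\mid x_i].$$

By privacy, the two conditional marginal laws are at most $e^\epsilon\mu_i$ and $e^\epsilon\mu_i'$. Cauchy–Schwarz gives $\|K_{i,x_i}\|\le e^\epsilon$.

Let $\alpha_m\in L^2(\bigotimes_i\mu_i)$ be the probability that node 1 answers $m$ given its shares, and define $\alpha'_{m'}$ similarly. Then

$$\psi(x)=\sum_{m,m'}\mathbb E[Y\mid m,m']\,\Big\langle\alpha'_{m'},\Big(\bigotimes_iK_{i,x_i}\Big)\alpha_m\Big\rangle .$$

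Since $\sum_m\|\alpha_m\|_2^2\le1$, we have $\sum_m\|\alpha_m\|_2\le2^{b/2}$, and the same holds for $\alpha'$. Compress the operators to finite-dimensional subspaces, apply the triangle inequality, and pass to the limit. $\square$

### B. Converse

In the next two proofs, expectations refer to an execution with independent uniform inputs $X_i$. For a given $x$, let $\chi_i=|\mathcal X_i|\,\mathbf 1\{X_i=x_i\}$. Then

$$\psi(x)=\mathbb E[Y\chi_1\cdots\chi_k].$$

We use the usual *rectangle property*: if the parties are partitioned into groups, the views of the groups are conditionally independent given all messages between different groups. Indeed, the groups start with independent states. Each such message is a function of one group's initial state and the earlier such messages, so conditioning on it preserves independence.

*Proof of Proposition 4.5.* Choose disjoint sets $H_1,\dots,H_k$ of $N-t$ nodes. Group owner $i$ with $H_i$, and put all remaining parties in one more group. Let $\Pi$ denote the messages between groups, and let $a_i=\mathbb E[\chi_i\mid\Pi]$. This depends only on $x_i$ and $\Pi$, and its average over $x_i$ is $1$.

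By the rectangle property, the law of $\Pi$ on input $x$ has density $\prod_ia_i$ with respect to its law on uniform inputs, and

$$\psi(x)=\mathbb E\Big[\mathbb E[Y\mid\Pi]\prod_ia_i\Big].$$

The parties outside owner $i$'s group include exactly $t$ nodes, and they see all of $\Pi$. Compare $x_i$ with a uniform input, keeping the other inputs fixed. Privacy on the event $\{a_i>e^\epsilon\}$ gives

$$\mathbb E\Big[(a_i-e^\epsilon)_+\prod_{j\ne i}a_j\Big]\le\delta.$$

Replacing each $a_i$ by $\min(a_i,e^\epsilon)$ therefore changes $\psi(x)$ by at most $k\delta$. The result is $e^{k\epsilon}$ times an average of product functions. $\square$

*Proof of Theorem 4.6.* Since $3(N-t)\le N$, there are disjoint sets $H_A,H_B,H_C$ of $N-t$ nodes. Also $N-t\le t$. We describe each owner by an operator in three ways, one for each of these sets. We then join many executions into a chain in which every owner acts separately.

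If a set $W$ excludes owner $j$ and contains at most $t$ nodes, privacy gives

$$0\le\mathbb E[\chi_j\mid V_W]\le e^\epsilon. \tag{A.2}$$

**Step 1: operators.** For $0\le j\le k$, let $\mathcal A_j$ be the view of $H_A$ and owners $1,\dots,j$. Let $\mathcal C_j$ be the view of $H_C$ and owners $j+1,\dots,k$. Define the contraction

$$T_j:L^2(\mathcal A_j)\to L^2(\mathcal C_j),\qquad T_jw=\mathbb E[Yw\mid\mathcal C_j].$$

Its adjoint is $T_j^*z=\mathbb E[Yz\mid\mathcal A_j]$.

For $j\ge1$, let $U$ be the view of all parties other than $H_A$ and owners $1,\dots,j$. For $w\in L^2(\mathcal A_{j-1})$, put $A_jw=\mathbb E[\chi_jw\mid U]$. By the rectangle property this is a function of the messages across that cut, so it belongs to $L^2(\mathcal A_j)$. Conditional Cauchy–Schwarz and two uses of (A.2) give

$$\|A_jw\|_2^2\le\mathbb E\big[\mathbb E[\chi_j\mid U]\,\mathbb E[\chi_jw^2\mid U]\big]\le e^\epsilon\,\mathbb E[\chi_jw^2]\le e^{2\epsilon}\|w\|_2^2 .$$

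Symmetrically, for $z\in L^2(\mathcal C_j)$, let $C_jz$ be the conditional expectation of $\chi_jz$ given the view of all parties other than $H_C$ and owners $j,\dots,k$. Then $C_j:L^2(\mathcal C_j)\to L^2(\mathcal C_{j-1})$ has norm at most $e^\epsilon$.

Finally, let $b_j\in[0,e^\epsilon]$ be the conditional expectation of $\chi_j$ given the view of all parties other than $H_B$ and owner $j$. The objects $A_j,C_j,b_j$ depend on $x$ only through $x_j$, and $T_j$ does not depend on $x$.

**Step 2: three descriptions of one operator.** Let $w\in L^2(\mathcal A_{j-1})$ and $z\in L^2(\mathcal C_j)$. The decoder belongs to each of the three sets on whose views we have just conditioned. The tower property therefore gives

$$\mathbb E[Y\chi_jwz]=\mathbb E[Y(A_jw)z]=\mathbb E[Yw(C_jz)]=\mathbb E[Yb_jwz].$$

Thus the operator $M_jw=\mathbb E[Yb_jw\mid\mathcal C_j]$ satisfies

$$M_j=T_jA_j=C_j^*T_{j-1}. \tag{A.3}$$

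In the same way, $\mathbb E[Yw\chi_j\cdots\chi_k]=\mathbb E[Y(A_jw)\chi_{j+1}\cdots\chi_k]$. Starting from the constant function $\mathbf 1$, we obtain

$$\psi(x)=\langle T_kA_k\cdots A_1\mathbf 1,\mathbf 1\rangle .$$

**Step 3: approximation.** Put

$$P_j=I-(I-T_j^*T_j)^R=J_jT_j,\qquad J_j=\sum_{r=1}^R(-1)^{r+1}\binom Rr(T_j^*T_j)^{r-1}T_j^* .$$

By the spectral theorem, $\|P_j\|\le1$ and

$$\|T_j(I-P_j)\|\le\max_{0\le s\le1}s(1-s^2)^R\le(2R)^{-1/2}.$$

Define

$$\tilde\psi(x)=\langle T_kA_kP_{k-1}A_{k-1}\cdots P_1A_1\mathbf 1,\mathbf 1\rangle=\langle M_kJ_{k-1}M_{k-1}\cdots J_1M_1\mathbf 1,\mathbf 1\rangle. \tag{A.4}$$

Telescoping gives

$$\psi(x)-\tilde\psi(x)=\sum_{j=1}^{k-1}\langle T_kA_k\cdots A_{j+1}(I-P_j)A_jP_{j-1}\cdots P_1A_1\mathbf 1,\mathbf 1\rangle .$$

By (A.3), $T_kA_k\cdots A_{j+1}=C_k^*\cdots C_{j+1}^*T_j$. So each term has absolute value at most $e^{k\epsilon}(2R)^{-1/2}$, which proves the first bound.

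**Step 4: the local norm.** Expand the $J_j$ in the last expression of (A.4). The absolute values of the coefficients add up to at most $2^{(k-1)R}$. Each term has the form $\mathbb E[O_m\cdots O_1\mathbf 1]$, where $O_sw=\mathbb E[\xi_sw\mid\mathcal F_s]$. The views $\mathcal F_s$ do not depend on $x$. For each $j$, exactly one multiplier $\xi_s$ is $Yb_j$, and the remaining multipliers are $Y$.

Draw an execution $\omega_m$. For $s=m-1,\dots,1$, draw $\omega_s$ from the conditional law of an execution given that its view $\mathcal F_s$ agrees with that of $\omega_{s+1}$. The term equals $\mathbb E\prod_s\xi_s(\omega_s)$. The law of this chain does not depend on $x$. For each fixed chain, the product is $e^{k\epsilon}$ times a product function of $x$. So each term has local norm at most $e^{k\epsilon}$, which proves the second bound. $\square$

*Proof of Corollary 4.6.1.* Clip the output to $[-1,1]$ and run the protocol on $n$ copies of one record. This is an $n\epsilon$-DP protocol whose response is within $\alpha$ of $f$. By Theorem 4.6, $f$ is within $2\alpha$ of a function $\Lambda\,\mathbb E_h\prod_ih_i(x_i)$, where $\Lambda$ depends only on $k,n,\epsilon,\alpha$.

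For each record, the decoder draws and publishes $h$. Owner $i$ publishes a sign with mean $\tau h_i(x_i)$. The estimate is $\Lambda\tau^{-k}$ times the product of the signs. For $n'\ge\Lambda^2/(\alpha^2\tau^{2k})$, the average has bias at most $2\alpha$ and variance at most $\alpha^2$. $\square$

*Proof of Theorem 4.1.* Take $\boldsymbol\Gamma$ and $c$ from Lemma B.1, and let $\beta=2^{-c\ell}\le1/2$. Part (a) is Theorem 4.2.

Let $\nu$ be uniform on $\{\mathbf v=\boldsymbol\Gamma\mathbf u\}$. Lemma B.1 gives $|\mathbb E_\nu[fg]|\le\beta\|g\|_{\sf loc}$ for every $g$. In particular, $m_0=\mathbb E_\nu f$ satisfies $|m_0|\le\beta$. Let $\nu_\pm$ be $\nu$ conditioned on $f=\pm1$. Let $\gamma$ be the supremum of $|\mathbb E_\nu[f\psi]|$ over the responses of protocols with the given $N,t,\epsilon,\delta$. Every such response satisfies

$$|\mathbb E_{\nu_+}\psi-\mathbb E_{\nu_-}\psi|=\frac{2\,|\mathbb E_\nu[f\psi]-m_0\mathbb E_\nu\psi|}{1-m_0^2}\le3(\gamma+\beta).$$

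Consider a protocol on $n$ records, and clip its output to $[-1,1]$. Draw the records independently, and change their laws from $\nu_-$ to $\nu_+$ one at a time. With the other records fixed, each change concerns a private protocol on one record. So $\mathbb EY$ changes in total by some $\Delta\le3n(\gamma+\beta)$. The true mean changes from $-1$ to $1$. On some database the mean square error is therefore at least

$$(1-\Delta/2)^2\ge1-3n(\gamma+\beta).$$

If $N\le6t/5$, Proposition 4.5 gives $\gamma\le e^{6\epsilon}\beta+6\delta$, which proves (c). If $N\le3t/2$ and $\delta=0$, Theorem 4.6 gives $\gamma\le e^{6\epsilon}(5/\sqrt{2R}+2^{5R}\beta)$. Taking $R=\lfloor c\ell/10\rfloor$ proves (b). $\square$

### C. Exact Additive Shares

*Proof of Theorem 4.7.* For (b), take $F=Q(\mathbf u)$ on $\mathcal D=\{\mathbf v=\boldsymbol\Gamma\mathbf u\}$, with $\boldsymbol\Gamma$ from Lemma B.1. Theorem 4.2 shares $F$ exactly. If $F$ were a sum, then $(-1)^F$ would be a product function on $\mathcal D$, contrary to Lemma B.1.

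For (a), a sum can be computed by additive sharing. To prove the converse, let $h=N-t$, so that $N\ge2h+1$. We consider only executions of positive probability, on any input in $\mathcal X$. Write $o(\omega)$ for the sum of the output shares in an execution $\omega$.

Let $H$ be a set of $h$ nodes and $S$ a set of owners. An *$(H,S)$-variant* of $\omega$ is an execution in which every party outside $H\cup S$ has the same view as in $\omega$. Variants have two properties.

1. There is an $(H,S)$-variant with any prescribed inputs for $S$. This follows by applying pure DP to one owner at a time.

2. Let $\omega'$ be an $(H,S)$-variant and $\omega''$ an $(H',S')$-variant, where $H\cup S$ and $H'\cup S'$ are disjoint. Making both changes gives an execution $\omega'''$, because neither change alters a message that crosses its boundary. Comparing the nodes' outputs gives

$$o(\omega''')-o(\omega'')=o(\omega')-o(\omega). \tag{A.5}$$

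Fix an owner $i$, a point $y\in\mathcal D$ and any execution $\omega$. Let $\omega'$ be an $(H,\{i\})$-variant with input $y_i$. Choose $H'$ disjoint from $H$, and choose an $(H',[k]\setminus\{i\})$-variant $\omega''$ with inputs $(y_j)_{j\ne i}$. The combined execution has input $y$, so (A.5) gives

$$o(\omega')-o(\omega)=F(y)-o(\omega'').$$

Hence the left side is the same for every choice of $\omega'$ and every $H$ disjoint from $H'$. Two sets $H$ that differ by one exchange have a union of size $h+1$, so both are disjoint from a common $H'$. It follows that the left side does not depend on $H$ at all. Call it $\Delta_i(y_i,\omega)$.

Now let $\omega''$ be any $(H',\{j\})$-variant of $\omega$ with $j\ne i$. Choose $H$ disjoint from $H'$, and take $\omega'$ as before. The combined execution is an $(H,\{i\})$-variant of $\omega''$, so (A.5) gives $\Delta_i(y_i,\omega'')=\Delta_i(y_i,\omega)$.

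Start from a fixed execution $\omega_0$, and change the inputs to $y_1,\dots,y_k$ one at a time by taking variants. The invariance just proved gives

$$F(y)=o(\omega_0)+\sum_i\Delta_i(y_i,\omega_0)\qquad(y\in\mathcal D).\qquad\square$$

## Appendix B: A Quadratic Form That Is Far from Local

Take the graph on $[6]$ with edges $12,23,34,45,51,62,65$. It has no triangle. Let $\mathbf G$ be the matrix of multiplication by a primitive element of $\mathbb F_{2^\ell}$, where $\ell\ge2$. Then $\mathbf G$ and $\mathbf G+\mathbf I$ are invertible, and exactly $2^\ell$ matrices commute with $\mathbf G$.

For an invertible matrix $\mathbf P$, set $\boldsymbol\Gamma_{62}=\mathbf G$ and $\boldsymbol\Gamma_{34}=\mathbf P$. Put $\mathbf I$ on the other edges and $\mathbf 0$ on non-edges, with $\boldsymbol\Gamma_{ji}=\boldsymbol\Gamma_{ij}^T$. Thus

$$Q(\mathbf u)=\mathbf u_1^T\mathbf u_2+\mathbf u_2^T\mathbf u_3+\mathbf u_3^T\mathbf P\mathbf u_4+\mathbf u_4^T\mathbf u_5+\mathbf u_5^T\mathbf u_1+\mathbf u_6^T\mathbf G\mathbf u_2+\mathbf u_6^T\mathbf u_5 .$$

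Let $\pi_i\mathbf u=(\mathbf u_i,(\boldsymbol\Gamma\mathbf u)_i)$. For $h_i:\mathbb F_2^{2\ell}\to[-1,1]$ and uniform $\mathbf u$, define

$$\mathcal B(h_1,\dots,h_6)=\mathbb E_{\mathbf u}\Big[(-1)^{Q(\mathbf u)}\prod_{i=1}^6h_i(\pi_i\mathbf u)\Big].$$

**Lemma B.1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $\ell$, some invertible $\mathbf P$ gives $|\mathcal B(h_1,\dots,h_6)|\le2^{-c\ell}$ for all $h_1,\dots,h_6$.*

Recall that the Gowers norm of $h:\mathbb F_2^m\to\mathbb R$ is defined by

$$\|h\|_{U^3}^8=\mathbb E_{y,a_1,a_2,a_3}\prod_{s\in\{0,1\}^3}h(y+s_1a_1+s_2a_2+s_3a_3).$$

We use the polynomial inverse theorem of Gowers, Green, Manners and Tao [28]. *There is an absolute constant $C_0\ge1$ such that, if $|h|\le1$ and $\|h\|_{U^3}\ge\eta$, then $|\mathbb E[h(-1)^q]|\ge(\eta/2)^{C_0}$ for some polynomial $q:\mathbb F_2^m\to\mathbb F_2$ of degree at most two.*

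Steps 1 and 2 below apply two standard techniques, repeated Cauchy–Schwarz [29] and replacement by dual functions (see [30]).

*Proof.* **Step 1: $|\mathcal B(h_1,\dots,h_6)|\le\|h_i\|_{U^3}$ for every $i$.**

Call $S\subset[6]$ *free* if the block submatrix $\boldsymbol\Gamma_{S,S^c}$ has full row rank. In that case $\mathbf u\mapsto(\pi_j\mathbf u)_{j\in S}$ is onto.

The edges across the cut $135\,|\,246$ form the path $1,2,3,4,5,6$. The edges across $236\,|\,145$ form a perfect matching. In each case the submatrix is block triangular, after reordering, with invertible diagonal blocks. Exchanging $1$ and $6$ preserves the graph, so the same holds for $356\,|\,124$. Both sides of these three cuts are therefore free.

The pair $25$ is free, as its columns $3,4$ show, and the pair $34$ is free, as its columns $2,5$ show. The pair $16$ is free because $\mathbf G+\mathbf I$ is invertible. So, for each $i$, the other five indices split into classes $S_1,S_2,S_3$ such that every $S_a\cup\{i\}$ is free:

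| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $S_1$ | 35 | 36 | 15 | 26 | 14 | 35 |
| $S_2$ | 24 | 14 | 26 | 15 | 36 | 24 |
| $S_3$ | 6 | 5 | 4 | 3 | 2 | 1 |

Let $W_a=\bigcap_{j\in S_a}\ker\pi_j$. Freeness gives $\pi_iW_a=\mathbb F_2^{2\ell}$. In the definition of $\mathcal B$, replace $\mathbf u$ by $\mathbf u+\mathbf w_1+\mathbf w_2+\mathbf w_3$, with independent uniform $\mathbf w_a\in W_a$.

For $j\in S_a$, the factor $h_j$ does not depend on $\mathbf w_a$. Since $Q$ is quadratic, the factor $(-1)^Q$ is a product of signs that each omit at least one $\mathbf w_a$. Three applications of Cauchy–Schwarz, duplicating $\mathbf w_1,\mathbf w_2,\mathbf w_3$ in turn, remove all these factors. They leave

$$|\mathcal B|^8\le\mathbb E\prod_{s\in\{0,1\}^3}h_i\big(\pi_i(\mathbf u+\mathbf w_1^{s_1}+\mathbf w_2^{s_2}+\mathbf w_3^{s_3})\big)=\|h_i\|_{U^3}^8 .$$

**Step 2: reduction to quadratic polynomials.** Suppose that $|\mathcal B(h_1,\dots,h_6)|\ge\eta$. Define

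$$d(y)=\mathbb E\Big[(-1)^{Q(\mathbf u)}\prod_{j\ne i}h_j(\pi_j\mathbf u)\ \Big|\ \pi_i\mathbf u=y\Big].$$

Then $|d|\le1$ and $\|d\|_2\ge\eta$. Substituting $d$ for $h_i$ makes $\mathcal B$ equal to $\|d\|_2^2$, so Step 1 gives $\|d\|_{U^3}\ge\eta^2$. By the inverse theorem, $h_i$ can be replaced by some $(-1)^{q_i}$, with $\deg q_i\le2$, while keeping $|\mathcal B|\ge(\eta/2)^{2C_0}$.

Do this for $i=1,\dots,6$ in turn. For an absolute constant $C_1$, the polynomial $\tilde Q=Q+\sum_iq_i\circ\pi_i$ then satisfies

$$(\eta/2)^{C_1}\le\big|\mathbb E(-1)^{\tilde Q}\big|\le2^{-r/2}. \tag{B.1}$$

Here $r$ is the rank of the matrix $\mathbf M$ of the bilinear form $\tilde Q(\mathbf a+\mathbf b)+\tilde Q(\mathbf a)+\tilde Q(\mathbf b)+\tilde Q(\mathbf 0)$. The second inequality follows by squaring the expectation. It remains to choose $\mathbf P$ so that $r>\ell/40$ for all choices of $q_1,\dots,q_6$.

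**Step 3: consequences of small rank.** Write

$$q_i(\mathbf u_i,\mathbf v_i)=q_i'(\mathbf u_i)+\mathbf u_i^T\mathbf D_i\mathbf v_i+q_i''(\mathbf v_i).$$

The terms $q_i'$ contribute only to diagonal blocks of $\mathbf M$. The term $q_m''$ contributes to block $(i,j)$ only if $m$ is adjacent to both $i$ and $j$. As there are no triangles, each edge $ij$ has

$$\mathbf M_{ij}=\boldsymbol\Gamma_{ij}+\mathbf D_i\boldsymbol\Gamma_{ij}+\boldsymbol\Gamma_{ij}\mathbf D_j^T,\qquad\operatorname{rank}\mathbf M_{ij}\le r.$$

Write $\mathbf X\approx_a\mathbf X'$ if $\operatorname{rank}(\mathbf X+\mathbf X')\le ar$, and put $\mathbf D=\mathbf I+\mathbf D_5^T$. The three edges at $5$ give $\mathbf D_1,\mathbf D_4,\mathbf D_6\approx_1\mathbf D$. Edge $12$ gives $\mathbf D_2^T\approx_2\mathbf I+\mathbf D$, and edge $32$ then gives $\mathbf D_3\approx_3\mathbf D$. Substituting into the edges $62$ and $34$, we get

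$$\operatorname{rank}(\mathbf D\mathbf G+\mathbf G\mathbf D)\le4r,\qquad\operatorname{rank}(\mathbf P+\mathbf D\mathbf P+\mathbf P\mathbf D^T)\le5r. \tag{B.2}$$

**Step 4: choice of $\mathbf P$.** Put $r=\lfloor\ell/40\rfloor$ in (B.2). At most $2^{2a\ell}$ binary $\ell\times\ell$ matrices have rank at most $a$. Since $2^\ell$ matrices commute with $\mathbf G$, at most $2^{\ell+8r\ell}$ matrices $\mathbf D$ satisfy the first condition.

Fix one of them, with eigenvalues $\lambda_1,\dots,\lambda_\ell$ in the algebraic closure of $\mathbb F_2$. The linear map $\mathbf P\mapsto\mathbf P+\mathbf D\mathbf P+\mathbf P\mathbf D^T$ has eigenvalues $1+\lambda_a+\lambda_b$ for $a,b\in[\ell]$. The relation $\lambda_b=\lambda_a+1$ defines a bipartite graph on $[\ell]$. So at most $\ell^2/2$ of these eigenvalues vanish, and the map has rank at least $\ell^2/2$.

A uniformly random $\mathbf P$ therefore satisfies the second condition with probability at most $2^{10r\ell-\ell^2/2}$. By the union bound, (B.2) has a solution $\mathbf D$ with probability at most

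$$2^{\ell+18r\ell-\ell^2/2}\le2^{\ell-\ell^2/20}.$$

More than a quarter of all binary square matrices are invertible. For $\ell\ge25$, there is thus an invertible $\mathbf P$ for which (B.2) has no solution, so that $\operatorname{rank}\mathbf M>\ell/40$ always. For this $\mathbf P$, (B.1) gives $\eta\le2\cdot2^{-\ell/(80C_1)}$. $\square$

In an XOR game, players who cannot communicate answer their questions with signs, and aim for a prescribed product. The bias is the expected product of their answers and the target.

**Corollary B.2.** *For every sufficiently large $\ell$, there is a six-player XOR game with $2\ell$-bit questions, entangled bias $1$ and classical bias at most $64\cdot2^{-c\ell}$.*

*Proof.* Let $\Psi=2^{-3\ell}\sum_{\mathbf a}(-1)^{Q(\mathbf a)}e_{\mathbf a}$ be the graph state of $Q$ [31]. Define orthogonal matrices by $\mathbf A_i(\mathbf u_i,\mathbf v_i)e_{\mathbf a_i}=(-1)^{\mathbf v_i^T\mathbf a_i}e_{\mathbf a_i+\mathbf u_i}$. Then

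$$\Big\langle\Psi,\Big(\bigotimes_i\mathbf A_i\Big)\Psi\Big\rangle=\mathbb E_{\mathbf a}(-1)^{Q(\mathbf a)+Q(\mathbf a+\mathbf u)+\mathbf v^T\mathbf a}=f_{\boldsymbol\Gamma}(x).$$

Let $s_i=\mathbf u_i^T\mathbf v_i$, regarded as an integer in $\{0,1\}$, and let $\iota=\sqrt{-1}$. Since $\mathbf A_i^2=(-1)^{s_i}\mathbf I$, the matrix $\iota^{s_i}\mathbf A_i$ is a $\pm1$-valued observable.

Ask the questions $\pi_i\mathbf u$ for uniform $\mathbf u$. The sum $\sum_is_i$ is even, because $\mathbf u^T\boldsymbol\Gamma\mathbf u=0$. Take the target sign to be $\iota^{\sum_is_i}(-1)^{Q(\mathbf u)}$. Measuring these observables on $\Psi$ gives bias $1$. For a classical strategy, split each of the six factors $\iota^{s_i}$ into real and imaginary parts and apply Lemma B.1 to the resulting $64$ terms. $\square$
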